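\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\tn}[1]{\|#1\|_{\mathrm{tr}}}
\newcommand{\fn}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Supervised Matrix Completion with Label-Adjusted Leverage Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Labels carry information about missing features, and supervised matrix completion tries to use it. The error bound of Huang et al.\ (2018) for this method does not depend on the labels, and neither do the optimal guarantees now known for ordinary completion. In this paper, we quantify how many feature values the labels save. Consider an $n\times d$ feature matrix of rank $r$ with linear labels, and let $s\in[0,r]$ be the total squared distance of its right singular vectors from the span of the classifier weights. We prove that $O((rd+sn)\log(1/\epsilon))$ entries give squared error $\epsilon$ relative to the squared trace-norm radius, for any fixed number of labels. With $O((rd+sn)\log(n+d))$ entries the recovery is exact. The entries are sampled according to label-adjusted leverage scores, and no incoherence is assumed. For a fixed number of labels, lower bounds under uniform sampling show that both terms are needed. The saving over every method that ignores the labels can be of order $n/d$. Even without labels, the result removes a logarithm from the guarantee for additive leverage sampling, which answers a question left open by Hariri (2026).
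\end{abstract}

\section{Introduction}
A training set often has complete labels but incomplete features. A hospital, for example, records the outcome for every patient but orders only a few of the possible tests. Since each further measurement has a price, one would like to know how many are needed to fill in the table, and how many of them the labels can replace.

Huang et al.~\cite{H18} studied this problem by fitting the observed entries under a trace-norm constraint and a label constraint. Suppose that the trace-norm radius is $\tau$ and each entry is observed with probability $p$. Once there are $(n+d)\log(n+d)$ observations, their main theorem bounds the squared Frobenius error, with high probability, by a multiple of
\begin{equation}\label{eq:old}
\mu_G^2\,\tau^2\sqrt{(n+d)/p},
\end{equation}
where $\mu_G$ is the largest coherence of a feasible matrix. The labels enter only through $\mu_G$, which equals one unless the feasible set is a single point (Section~\ref{sec:theory}). The bound therefore does not show that supervision helps.

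Much sharper results are available without labels. Trace-norm minimization is exact when $p\ge C\mu(X)^2\log(n+d)$, where $\mu(X)$ is the coherence of the true matrix~\cite{Ha26a,Y26}. However, every method that ignores the labels must observe something about each instance. This is the dominant cost when there are many more instances than features.

In this paper, we prove a bound that uses the labels. We remove from the right singular vectors their component along the classifier, and call the resulting coherence $\mu_W(X)$. In the setting of~\cite{H18}, a solution selected by a convex tie-breaking rule has expected squared error at most
\begin{equation}\label{eq:new}
C\tau^2\exp\big(-cp/\mu_W(X)^2\big).
\end{equation}
While $\mu(X)^2\ge1/d$ always holds, $\mu_W(X)^2$ can be as small as $1/n$. Accurate recovery is then possible even though most instances have no observed feature.

The full theorem allows a different sampling probability for each entry, matrices of full rank, and exceptional rows and columns about which nothing is assumed. We also bound the error of all solutions, prove exact recovery, and treat the case where the classifier is unknown.

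Section 2 discusses earlier work. Section 3 presents the estimator and its analysis. Section 4 gives lower bounds and an example, and Section 5 concludes. The lemmas are proved in the appendix.

\section{Related Work}
The analysis in~\cite{H18} adapts the uniform convergence argument of Davenport et al.~\cite{D14}. Statistical bounds for trace-norm estimators were obtained in~\cite{KLT11,NW12}, and logarithmic factors were removed from such bounds in~\cite{LW24}. They decay polynomially in the sample size even when there is no noise. Approximate completion from $O(n)$ entries was studied for bounded rank in~\cite{KMO10,GLZ17}.

Exact recovery by trace-norm minimization was developed in~\cite{CR09,CT10,G11,C15,DC20}. Hariri~\cite{Ha26a} and Yan et al.~\cite{Y26} recently reached the optimal order under uniform sampling. For nonuniform sampling, Chen et al.~\cite{CBSW15} showed that it suffices to observe each entry with probability proportional to the sum of its row and column leverage scores, times $\log^2(n+d)$. Hariri~\cite[Section 1.4]{Ha26b} obtained one logarithm for a product rule and left the additive rule open. Theorem~\ref{thm:all}(b) settles it. None of these works uses labels.

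Completing features and labels in one concatenated matrix was proposed by Goldberg et al.~\cite{G10}, and a variant was analyzed in~\cite{X18}. Other kinds of side information include known subspaces that contain the singular vectors~\cite{XJZ13,C15}, approximate subspaces measured by principal angles~\cite{EYW18}, and row covariates~\cite{MCW19}. In our setting the side information consists of the label equations. The classifier need not contain or approximate the row space.

Our proof borrows several tools. It follows the golfing scheme of Gross~\cite{G11}, with leverage-weighted row and column norms as in~\cite{CBSW15}. Its spectral estimate combines a barrier in the style of~\cite{BSS12} with the familiar idea of trimming a sparse random matrix~\cite{KMO10,LLV17}. The tie-breaking objective comes from singular value thresholding~\cite{CCS10,ZCCZ11}. Two further steps drive our result. We sample the golfing residual only modulo the label equations, and we let each row and column consume observations in proportion to its current residual.

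\section{The Proposed Approach}
Let $X\in\R^{n\times d}$ be a fixed nonzero feature matrix. The labels are $Y=XW$, where $W\in\R^{d\times k}$ is a given linear classifier. The analysis in~\cite{H18} has $k=1$. We write $\Pi$ for the orthogonal projection onto the column span of $W$.

The norms $\|\cdot\|$, $\fn{\cdot}$ and $\tn{\cdot}$ are the operator (or Euclidean), Frobenius and trace norms. A \emph{line} is a row or a column, and the two kinds have disjoint index sets. The letters $c$ and $C$ denote positive absolute constants whose values may change.

\subsection{Supervised matrix completion}
Let $\Omega$ be the set of observed entries and let $\tau\ge\tn{X}$. The program analyzed in~\cite{H18}, where $\tau^2$ is written as $\beta\sqrt{rnd}$, is
\begin{equation}\label{eq:prog}
\min_{\hX}\sum_{(i,j)\in\Omega}(\hX_{ij}-X_{ij})^2\quad\text{s.t.}\quad\tn{\hX}\le\tau,\quad\hX W=Y.
\end{equation}
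Since $X$ has zero loss, the solution set $\mathcal S$ consists of the feasible matrices that agree with $X$ on $\Omega$. It usually has many elements. If some row has more than $k$ missing entries, then changing that row gives a solution at distance $\tau-\tn{X}$ from $X$.

We therefore select a solution. Fix $\sigma\ge\|X\|$, for instance $\sigma=\tau$, and let $\hX^*$ be the unique minimizer over $\mathcal S$ of
\[
\Phi(Z)=\tn{Z}+\frac1{2\sigma}\fn{Z}^2 .
\]
This is a convex problem. It requires no knowledge of the rank, the coherence or the sampling probabilities.

\subsection{Feature acquisition}
Each entry $(i,j)$ belongs to $\Omega$ independently with probability $p_{ij}$. We put
\[
\rho_{ij}=-\log(1-p_{ij})\in[0,\infty],\qquad m=\sum_{i,j}p_{ij}.
\]
Our upper bounds use the observations only through the fact that the error vanishes on $\Omega$. They remain valid if further entries are then acquired by any active strategy, including those of~\cite{H18}.

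\subsection{Theoretical analysis}\label{sec:theory}
Fix $1\le r\le\operatorname{rank}X$, and let $X_r=U\Sigma V^\top$ be a rank-$r$ truncated singular value decomposition of $X$. We first define the quantities that replace the coherence.

\begin{definition}
Let $\tV=(I-\Pi)V$. The \emph{label-adjusted leverage scores} of row $i$ and column $j$ are
\[
\ell_i=\|U_{i,*}\|^2,\qquad\ell_j=\|\tV_{j,*}\|^2 .
\]
The \emph{unexplained rank} is $s=\fn{\tV}^2\le r$. The \emph{masses} of row $i$ and column $j$ are
\[
g_i=(U\Sigma U^\top)_{ii},\qquad g_j=(V\Sigma V^\top)_{jj}+\sigma\Pi_{jj}.
\]
When $r=\operatorname{rank}X$, we write $\mu_W(X)^2$ for the largest score.
\end{definition}

For $W=0$, $\mu_W(X)$ is the coherence $\mu(X)$ defined in~\cite{H18}.

\begin{thm}\label{thm:main}
Let $J$ be any fixed set of lines and let $K\ge0$. Suppose that
\begin{equation}\label{eq:cond}
\rho_{ij}\ge K(\ell_i+\ell_j)\qquad\text{for all rows }i\notin J\text{ and columns }j\notin J .
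\end{equation}
Then
\[
\E\fn{\hX^*-X}^2\le C\sigma\Big[(\tn{X}+k\sigma)\,e^{-cK}+\tn{X-X_r}+\sum_{i\in J}g_i\Big].
\]
\end{thm}

Condition (\ref{eq:cond}) holds for $p_{ij}=\min\{1,K(\ell_i+\ell_j)\}$, and then
\[
m\le K(rd+sn).
\]
Thus the labels reduce the term proportional to the number of instances from $rn$ to $sn$. The estimator does not depend on $r$, $J$ or $K$, so the bound holds for the best choice of them. In particular, an outlying instance or a rarely measured feature costs only its mass. The proofs of our upper bounds also allow $\Pi$ to project onto any subspace of the span of $W$, so the bounds with unadjusted scores hold as well.

For uniform sampling and $k=1$, take $r=\operatorname{rank}X$, $J=\emptyset$ and $\sigma=\tau$. This gives (\ref{eq:new}). In the normalization of~\cite{H18}, it reads
\[
\frac1{nd}\,\E\fn{\hX^*-X}^2\le C\beta\sqrt{\frac r{nd}}\,\exp\Big(-\frac{c\,m}{nd\,\mu_W(X)^2}\Big).
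\]

To compare with (\ref{eq:old}), let $d\ge2$, $W=w\ne0$ and $X_0=Yw^\top/\|w\|^2$. A feasible matrix has the form $X_0+Z$ with $Zw=0$, and its squared Frobenius norm is $\tn{X_0}^2+\fn{Z}^2$. If $\tau=\tn{X_0}$, only $X_0$ is feasible. Otherwise $X_0+\e_1z^\top$ is feasible for a small nonzero $z\perp w$. Its column space contains $\e_1$, so $\mu_G=1$. In that case (\ref{eq:old}) is, up to a constant, no better than the bound $4\tau^2$ that every feasible matrix satisfies.

The next theorem needs no tie-breaking rule.

\begin{thm}\label{thm:all}
Suppose that $X$ has rank $r$ and that (\ref{eq:cond}) holds with $J=\emptyset$.
\begin{itemize}
\item[(a)] The solutions of (\ref{eq:prog}) satisfy
\[
\E\sup_{\hX\in\mathcal S}\fn{\hX-X}^2\le Cr^2\tau^2\Big[(r+k)e^{-cK}+1-\frac{\tn{X}}\tau\Big].
\]
\item[(b)] If $K\ge C\log(n+d)$, then with probability at least $1-(n+d)^{-3}$, $X$ is the unique matrix of least trace norm that agrees with the observed entries and the labels.
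\end{itemize}
\end{thm}

For solutions of least trace norm, part (a) applies with $\tau=\tn{X}$. For $W=0$, part (b) gives exact recovery whenever
\[
p_{ij}\ge\min\big\{1,\ C(\|U_{i,*}\|^2+\|V_{j,*}\|^2)\log(n+d)\big\}.
\]
This proves the single-logarithm guarantee for the additive rule of~\cite{CBSW15}. Its uniform case is the theorem of~\cite{Ha26a,Y26}.

More can be saved by giving the labels a large weight in the concatenation of~\cite{G10}. This requires no classifier.

\begin{cor}\label{cor:amp}
Let $Y\in\R^{n\times k}$ be any fixed label matrix, with pseudoinverse $Y^+$, and let $X'=(I-YY^+)X$. Let $P'$ project onto the column space of $[X,Y]$, and let $Q'$ project onto the row space of $X'$. Suppose that $t>0$, $t^2\ge n\|Y^+X\|^2$, and
\[
\rho_{ij}\ge C\,(P'_{ii}+Q'_{jj}+1/n)\log(n+d+k)\qquad\text{for all }i,j.
\]
Then with probability at least $1-(n+d)^{-3}$, $X$ uniquely minimizes $\tn{[Z,tY]}$ among the matrices $Z$ that agree with $X$ on $\Omega$.
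\end{cor}

If $Y=XW$ for an unknown $W$, the corollary needs $O((rd+(r-\operatorname{rank}Y)n)\log(n+d+k))$ entries. If $Y$ consists of class indicators, then $X'$ is the matrix of deviations from the class means, and only its rank multiplies $n$.

We prove these results with three lemmas. Put $P=UU^\top$, $Q=VV^\top$ and $\tQ=\tV\tV^\top$. The matrix $\tQ$ satisfies $0\preceq\tQ\preceq I$ but need not be a projection. Define the self-adjoint map
\[
\T(M)=M-(I-P)M(I-\tQ).
\]
In the proofs, the $\ell_i$ are \emph{positive upper bounds} on the scores that satisfy (\ref{eq:cond}). This loses nothing. We may add $\eta$ to every score and $2K\eta$ to every $\rho_{ij}$, and let $\eta\to0$, because expectations over $\Omega$ are continuous in the $p_{ij}$. For a row $i$ and a column $j$, define the Euclidean seminorms
\[
a_i(M)^2=\frac{\|\e_i^\top M\tV\|^2+\|\e_i^\top PM\|^2}{\ell_i},\qquad
a_j(M)^2=\frac{\|U^\top M\e_j\|^2+\|M\tQ\e_j\|^2}{\ell_j}.
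\]

\begin{lemma}\label{lem:cert}
Assume (\ref{eq:cond}), and put $\varepsilon=2^{-\lfloor K/2^{32}\rfloor}$. Let $M$ be a fixed matrix with $a_i(M)\le3$ for every line $i$. On an extension of the probability space that does not depend on $M$, there are random matrices $N,R$ and a random set of \emph{bad} lines with the following properties.
\begin{itemize}
\item[(i)] Each line outside $J$ is bad with probability at most $2\varepsilon$.
\item[(ii)] $\|N\|\le1/2$ and $\|R\|\le\varepsilon$.
\item[(iii)] The matrix $S=\T(M)+(I-P)N(I-\tQ)+R$ vanishes at every unobserved entry whose row and column are not bad.
\end{itemize}
\end{lemma}

Lemma~\ref{lem:cert} rests on a spectral bound that does not involve the dimension.

\begin{lemma}\label{lem:freeze}
Let $\xi_1,\xi_2,\dots$ be finitely many independent centered variables with $|\xi_u|\le b$. Each $\xi_u$ is attached to an entry $(i_u,j_u)$, and entries may repeat. Suppose that the variances attached to any one line add up to at most $\nu^2$, and let $L\ge1$.

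There is a rule that inspects the variables in order and may permanently \emph{freeze} lines after each inspection, such that each line is frozen with probability at most $e^{-L}$ and
\[
\Big\|\sum_u\chi_u\xi_u\,\e_{i_u}\e_{j_u}^\top\Big\|\le320\,(\nu\sqrt L+bL)
\]
always holds. Here $\chi_u$ indicates that neither $i_u$ nor $j_u$ is frozen before $\xi_u$ is inspected.
\end{lemma}

We also use a standard inequality of the type proved by Pinelis~\cite{P94}.

\begin{lemma}\label{lem:cosh}
Let $z$ be the final value of a martingale in a Euclidean space, started at zero. Suppose that its increments have norm at most one, and that their conditional second moments are bounded by constants with sum $v$. Then $\E e^{\|z\|}\le2e^{2v}$.
\end{lemma}

The lemmas are proved in the appendix. We now derive the theorems from Lemma~\ref{lem:cert}. Let $\mathcal H$ be the space of matrices $H$ that vanish on $\Omega$ and satisfy $H\Pi=0$. It contains $\hX-X$ for every $\hX\in\mathcal S$. Given a set of bad lines, let $A$ and $B$ be the diagonal projections onto the remaining rows and columns. Put $A^c=I-A$ and $B^c=I-B$, and let $g$ be the total mass of the bad lines.

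Fix $O\in\R^{r\times r}$ with $\|O\|\le2$. The matrix $M=UO\tV^\top$ satisfies $\T(M)=M$ and $a_i(M)\le\sqrt2\|O\|\le3$. Apply Lemma~\ref{lem:cert} to it, and set
\[
\Gamma=(I-P)N(I-\Pi)(I-Q),\qquad\text{so that }\|\Gamma\|\le\tfrac12 .
\]
Since $\tQ=(I-\Pi)Q(I-\Pi)$, we have
\[
UOV^\top+\Gamma=S-R+\Lambda\Pi,\qquad\Lambda=UOV^\top-(I-P)N\big(I+(I-\Pi)Q\big),
\]
where $\|\Lambda\|\le3$. For $H\in\mathcal H$, both $\ip{S}{AHB}$ and $\ip{\Lambda\Pi}{AH}$ are zero. Hence, simultaneously for all $H\in\mathcal H$,
\begin{equation}\label{eq:test}
\big|\ip{UOV^\top+\Gamma}{AHB}\big|\le\varepsilon\tn{H}+3\fn{\Pi B^c}\fn{H}.
\end{equation}

The matrix $G=UV^\top+\Gamma$ satisfies $\|G\|\le1$, $GV=U$ and $G^\top U=V$. Expand $AX_rB=X_r-A^cX_r-X_rB^c+A^cX_rB^c$. The inner products of $G$ with $A^cX_r$ and $X_rB^c$ are $\fn{A^cU\Sigma^{1/2}}^2$ and $\fn{B^cV\Sigma^{1/2}}^2$. Their sum is at most $g$, and $\tn{A^cX_rB^c}$ is at most their geometric mean. Therefore
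\begin{equation}\label{eq:delete}
\ip{G}{AX_rB}\ge\tn{X_r}-\tfrac32g .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $O=I+\Sigma/\sigma$, so that $UOV^\top+\Gamma=G+X_r/\sigma$. Put $H=\hX^*-X$ and $\delta=\tn{X-X_r}$. By (\ref{eq:test}), (\ref{eq:delete}) and $\fn{\Pi B^c}^2\le g/\sigma$,
\[
\tn{\hX^*}\ge\ip{G}{A\hX^*B}\ge\tn{X}-2\delta-\tfrac32g-\frac{\ip{AX_rB}{H}}\sigma-\varepsilon\tn{H}-3\sqrt{g/\sigma}\,\fn{H}.
\]
On the other hand, $\Phi(\hX^*)\le\Phi(X)$ gives
\[
\tn{\hX^*}\le\tn{X}-\frac{\ip XH}\sigma-\frac{\fn H^2}{2\sigma}.
\]
It also gives $\tn{\hX^*}\le\frac32\tn X$, and thus $\tn H\le\frac52\tn X$. Since $\|X\|\le\sigma$, we have $\fn{X-AX_rB}\le\sqrt{\sigma\delta}+\sqrt{\sigma g}$. Combining these inequalities,
\[
\frac{\fn H^2}{2\sigma}\le2\delta+\tfrac32g+\tfrac52\varepsilon\tn X+(\sqrt\delta+4\sqrt g)\frac{\fn H}{\sqrt\sigma}.
\]
Hence $\fn H^2\le C\sigma(\delta+g+\varepsilon\tn X)$. The masses of all lines add up to at most $2\tn X+k\sigma$, so
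\[
\E g\le\sum_{i\in J}g_i+2\varepsilon(2\tn X+k\sigma).
\]
The theorem follows because $\varepsilon\le2e^{-cK}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(a) Scale so that $\tau=1$, and define the masses with $\sigma=1$. For $\hX\in\mathcal S$, the error $H=\hX-X$ has $\tn H\le2$. With $O=I$, (\ref{eq:test}) and (\ref{eq:delete}) give $\ip G{A\hX B}\ge1-\gamma$, where
\[
\gamma=1-\tn X+\tfrac32g+2\varepsilon+6\sqrt g,\qquad\E\gamma\le1-\tn X+C(k+1)\sqrt\varepsilon .
\]
Write $\hX=F_1F_2^\top$ with $\fn{F_1},\fn{F_2}\le1$. Since $\|\Gamma\|\le1/2$,
\begin{align*}
\ip G{A\hX B}&\le\tfrac12\big(\fn{PAF_1}^2+\fn{QBF_2}^2\big)+\tfrac14\big(\fn{(I-P)AF_1}^2+\fn{(I-Q)BF_2}^2\big)\\
&\le1-\tfrac12\fn{A^cF_1}^2-\tfrac14\fn{(I-P)AF_1}^2 .
\end{align*}
Thus $\fn{(I-P)F_1}\le4\sqrt\gamma$, and by symmetry $\fn{(I-Q)F_2}\le4\sqrt\gamma$. As $X=PXQ$, we obtain $\tn{H-PHQ}\le8\sqrt\gamma$.

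Now apply (\ref{eq:test}) with $O=\e_a\e_b^\top$, which has its own $\Gamma$, $A$ and $B$. The matrix $UOV^\top+\Gamma$ has norm at most one, and its inner product with $PHQ$ is $(U^\top HV)_{ab}$. Moreover,
\[
\tn{PHQ-AHB}\le8\sqrt\gamma+2\fn{A^cU}+2\fn{B^cV}.
\]
Therefore
\[
|(U^\top HV)_{ab}|\le8\sqrt\gamma+2\fn{A^cU}+2\fn{B^cV}+6\fn{\Pi B^c}+2\varepsilon .
\]
The right side does not depend on $\hX$, and its second moment is at most $C(\E\gamma+(r+k)\varepsilon)$. Summing over the $r^2$ pairs $(a,b)$ proves (a).

(b) Let $\eta=(n+d)^{-5}/K$. Add $\eta$ to every $\ell_i$ and $2K\eta$ to every $\rho_{ij}$. This preserves (\ref{eq:cond}). Under the monotone coupling it changes $\Omega$ with probability at most $2K\eta nd\le\frac12(n+d)^{-3}$. We may therefore assume that all $\ell_i\ge\eta$.

Lemma~\ref{lem:cert} now applies to $U\tV^\top$ and to each matrix $\sqrt\eta\,\e_i\e_j^\top$. With probability at least $1-2\varepsilon(nd+1)(n+d)$, none of these applications has a bad line. On this event, let $H\in\mathcal H$ satisfy $\tn{X+H}\le\tn X$, and put $H^\perp=(I-P)H(I-Q)$. The subgradient inequality for the trace norm and (\ref{eq:test}) give
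\[
0\ge\ip{UV^\top}H+\tn{H^\perp}\ge\tfrac12\tn{H^\perp}-\varepsilon\tn H .
\]
Since $H\Pi=0$, we have $H-\T(H)=(I-P)H(I-\tQ)=H^\perp(I-\Pi)$. Pairing $H$ with the matrix $S$ for $\sqrt\eta\,\e_i\e_j^\top$ gives
\[
\sqrt\eta\,|\T(H)_{ij}|\le\tfrac12\tn{H^\perp}+\varepsilon\tn H\le2\varepsilon\tn H .
\]
Hence $|H_{ij}|\le4\varepsilon\eta^{-1/2}\tn H$ for every entry, and so $\tn H\le4nd\,\varepsilon\eta^{-1/2}\tn H$.

When $K\ge C\log(n+d)$ with $C$ large, we have $4nd\,\varepsilon\eta^{-1/2}<1$ and $2\varepsilon(nd+1)(n+d)\le\frac12(n+d)^{-3}$. Thus $H=0$ with the stated probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:amp}]
Apply Theorem~\ref{thm:all}(b) to $[X,tY]$, with $W=0$ and with $\rho_{ij}=\infty$ on the label columns. The row scores are $P'_{ii}$. The score of feature column $j$ is the least value of $\|z\|^2$ subject to $[X,tY]z=X\e_j$. Since $X'(I-Q')=0$, one solution is
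\[
z=\big(Q'\e_j,\ t^{-1}Y^+X(I-Q')\e_j\big),
\]
and it has $\|z\|^2\le Q'_{jj}+1/n$.
\end{proof}

\section{Lower Bounds and an Example}
In this section, we examine how sharp the count $rd+sn$ is. Throughout, $X$ has rank $r$ and the sampling is uniform, so $m=pnd$.

\subsection{Results on the sample size}
The matrices $X+U\Delta^\top$ with $\Delta^\top W=0$ have the same labels as $X$ and rank at most $r$. They form an affine space of dimension at least $r(d-k)$. Fewer than $r(d-k)$ entries therefore cannot distinguish $X$ from all nearby members of this space, whatever the method.

The term $sn$ is needed by trace-norm minimization on every instance.

\begin{thm}\label{thm:lower}
Suppose that $s>0$. The probability that $X$ has least trace norm among the matrices agreeing with the observed entries and the labels is at most $2(k+1)m/(sn)$.
\end{thm}

\begin{proof}
Let $\Omega_i$ be the set of columns observed in row $i$. Let $\Pi_i$ project onto the span of $W$ and $\{\e_j:j\in\Omega_i\}$. If $X$ is a minimizer, some subgradient $G$ of the trace norm at $X$ is orthogonal to $\mathcal H$. The $i$th row of $G$ then lies in the range of $\Pi_i$. Also $U^\top G=V^\top$ and $\fn G^2\le d$.

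Let $z_i$ be the $i$th row of $U\tV^\top$. Then $\Pi z_i=0$ and $\sum_i\|z_i\|^2=s$. By Cauchy--Schwarz,
\begin{equation}\label{eq:nec}
s^2=\ip G{U\tV^\top}^2\le d\sum_i\|\Pi_iz_i\|^2 .
\end{equation}
By Markov's inequality, $\sum_{j\in\Omega_i}\Pi_{jj}\le1/2$ with probability at least $1-2pk$. On this event, let $x=x_0+x_1$ with $x_0$ supported on $\Omega_i$ and $x_1$ in the span of $W$. Then $\|x\|\ge\|(I-\Pi)x_0\|\ge\|x_0\|/\sqrt2$ and $\ip{z_i}x=\ip{z_i}{x_0}$. It follows that $\|\Pi_iz_i\|^2\le2\sum_{j\in\Omega_i}z_{ij}^2$ on this event.

Consequently $\E\|\Pi_iz_i\|^2\le2p(k+1)\|z_i\|^2$. By Markov's inequality again, (\ref{eq:nec}) has probability at most $2(k+1)pd/s$.
\end{proof}

\subsection{Study with a varied classifier}
Let $n\ge d$ with $d$ even, and let $X=uv^\top$, where $u$ has entries $\pm n^{-1/2}$. Let $v$ and $v'$ be orthogonal vectors with entries $\pm d^{-1/2}$. Take the single classifier $w=v\cos\theta+v'\sin\theta$, where $0\le\theta\le\pi/2$. Then $s=\sin^2\theta$, $\ell_i=1/n$ and $\ell_j\le2\sin^2\theta/d$. With $\sigma=\tau=1$, Theorem~\ref{thm:main} gives
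\[
\E\fn{\hX^*-X}^2\le C\exp\Big(-\frac{c\,m}{d+2n\sin^2\theta}\Big).
\]

Now draw the signs of $u$ independently and uniformly, as in the missed-row argument of~\cite{CT10}. The observed features say nothing about the sign of an unobserved row. Every method that ignores the labels therefore has average squared error at least $(1-p)^d\ge1-m/n$. When $\sin^2\theta\le d/n$, a fixed small error thus costs $O(d)$ entries with the labels and at least order $n$ entries without them.

At $\theta=\pi/2$ the labels are zero, so the lower bound $(1-p)^d$ applies to every method. It is at least $e^{-2m/n}$ for $p\le1/2$. Hence the exponent in Theorem~\ref{thm:main} cannot in general be improved by more than a constant factor.

For $0<\theta<\pi/2$, Theorem~\ref{thm:lower} shows that exact recovery by trace-norm minimization under the label constraint needs at least order $n\sin^2\theta$ entries. The weighted program of Corollary~\ref{cor:amp} needs only $O(d\log n)$, because $X'=0$.

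\section{Conclusion}
We replaced the reconstruction bound of Huang et al.\ by one that depends on the labels and on the sampling rate of each entry. The label constraint lowers the number of observations per instance from the rank to the unexplained rank, up to a logarithm and an additive term $rd/n$. Weighting the labels lowers it further, to the rank left after regressing the features on the labels.

The analysis assumes exact observations, and its constants are large. The lower bound of Theorem~\ref{thm:lower} loses a factor $k+1$. The scores also depend on the unknown matrix, and learning them during acquisition is a natural next step.

\appendix
\section{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cosh}]
The Hessian of $\phi(z)=\cosh\|z\|$ has eigenvalues $\cosh\|z\|$ and $\sinh\|z\|/\|z\|$, so its norm is at most $\phi(z)$. Also $\phi(z+x)\le e\,\phi(z)$ when $\|x\|\le1$. For a centered increment $x$, Taylor's formula gives $\E\phi(z+x)\le\phi(z)(1+2\E\|x\|^2)$. Iterate this inequality and use $e^{\|z\|}\le2\phi(z)$.
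\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
Put $\kappa=160L$. After dividing the variables by $\max\{\kappa b,\sqrt\kappa\,\nu\}$, we may assume that $\kappa b\le1$ and $\kappa\nu^2\le1$. It then suffices to bound the norm by $2$.

We maintain a symmetric matrix $\Psi$ indexed by the $n+d$ lines, starting from $\Psi=I$. A line $i$ is frozen as soon as $(\Psi^{-1})_{ii}>2$. When $\chi_u=1$, we add
\[
\Delta=\begin{pmatrix}\kappa v&-\xi_u\\-\xi_u&\kappa v\end{pmatrix},\qquad v=\E\xi_u^2,
\]
to the principal block of $\Psi$ on $\{i_u,j_u\}$. Since $\kappa v\le\sqrt v\le b$, we have $\|\Delta\|\le1/(80L)$ and $\E\|\Delta\|^2\le4v$.

Let $F$ be the same block of $\Psi^{-1}$ before the update. Both lines are unfrozen, so $\|F\|\le\operatorname{tr}F\le4$. Thus $\|F\|\|\Delta\|\le1/20$, and $\Psi$ remains positive definite. At the end,
\[
\Psi=\Psi_0-\begin{pmatrix}0&N\\N^\top&0\end{pmatrix},
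\]
where $N$ is the sum in the lemma and $\Psi_0$ is diagonal with entries at most $1+\kappa\nu^2\le2$. Hence $\|N\|\le2$.

It remains to bound the probability of freezing. Consider an update made while line $i$ is unfrozen. Let $x\in\R^2$ contain the entries $(i_u,i)$ and $(j_u,i)$ of $\Psi^{-1}$. Positive definiteness gives $\|x\|^2\le(\Psi^{-1})_{ii}\operatorname{tr}F\le8$. By the Woodbury identity, $(\Psi^{-1})_{ii}$ changes by
\[
\delta=-x^\top\Delta(I+F\Delta)^{-1}x=-x^\top\Delta x+x^\top\Delta F\Delta(I+F\Delta)^{-1}x .
\]
As $\|(I+F\Delta)^{-1}\|\le2$, we have $|\delta|\le2\|\Delta\|\|x\|^2\le1/L$. Conditionally on the past,
\[
\E\delta\le(32-\kappa)\,v\|x\|^2,\qquad\E\delta^2\le128\,v\|x\|^2 .
\]
Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
\[
\E e^{L\delta}\le1+L\,(32-\kappa+128L)\,v\|x\|^2\le1 .
\]
So $\exp(L((\Psi^{-1})_{ii}-1))$, stopped when line $i$ freezes, is a nonnegative supermartingale that starts at one. It exceeds $e^L$ with probability at most $e^{-L}$.
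\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Let $D=2^{28}$ and $L=\lfloor K/(16D)\rfloor$, so that $\varepsilon=2^{-L}$. If $L=0$, declare every line bad and take $N=R=0$. Assume from now on that $L\ge1$.

Give each entry an independent Poisson process of rate one on $[0,\infty)$. We realize $\Omega$ as the set of entries $(i,j)$ whose process has a point before time $\rho_{ij}$.

\emph{Step 1: deterministic bounds.}
For any matrix $N$, the matrix $Z=\T(N)$ can be written as
\[
Z=N\tQ+PN(I-\tQ)=PN+(I-P)N\tQ .
\]
Hence every line $i$ of $Z$ has squared length at most $2\ell_i\,a_i(N)^2$. Bounding the three terms of $PN+N\tQ-PN\tQ$ separately gives
\begin{align*}
|Z_{ij}|&\le\sqrt{\ell_i}\,\|U^\top N\e_j\|+\sqrt{\ell_j}\,\big(\|\e_i^\top N\tV\|+\|\e_i^\top PN\|\big)\\
&\le2\sqrt{\ell_i\ell_j}\,\big(a_i(N)+a_j(N)\big).
\end{align*}
For rows $i,i'$ put $\pi_{ii'}=\mathbf 1_{i=i'}+P_{ii'}^2/\ell_i$. For two columns use $\tQ$ in place of $P$, and for lines of different kinds put $\pi_{ii'}=0$. Since $P^2=P$ and $\tQ^2\preceq\tQ$, every line $i$ has $\sum_{i'}\pi_{ii'}\le2$. For rows $i,i'$ and a column $j$,
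\begin{equation}\label{eq:unit}
a_i(\e_{i'}\e_j^\top)^2\le\frac{\mathbf 1_{i=i'}\,\ell_j+P_{ii'}^2}{\ell_i}\le\pi_{ii'}\Big(1+\frac{\ell_j}{\ell_{i'}}\Big).
\end{equation}
The analogous bound holds with rows and columns exchanged.

\emph{Step 2: construction.}
Put $N_0=-M$. In round $t=0,\dots,L-1$ we construct $N_{t+1}$ from $N_t$. Set
\[
Z_t=-\T(N_t),\qquad\alpha_t=\frac{2^{-t}}L,\qquad\zeta_{t,i}=\frac{a_i(N_t)}{\alpha_t},\qquad h_{t,ij}=D(\ell_i+\ell_j)(\zeta_{t,i}+\zeta_{t,j}).
\]
Skip the entry $(i,j)$ if $\max\{\zeta_{t,i},\zeta_{t,j}\}>8L$. Skip it also if $h_{t,ij}=0$, in which case $(Z_t)_{ij}=0$.

For every other entry, take the next unused interval of length $h=h_{t,ij}$ of its Poisson process, and cut it into $\lceil h\rceil$ equal pieces. A piece contains a point with probability $q=1-e^{-h/\lceil h\rceil}\ge h/(2\lceil h\rceil)$. To each piece attach the variable
\[
\xi=\frac{(Z_t)_{ij}}{\lceil h\rceil}\Big(\frac{\mathbf 1\{\text{the piece contains a point}\}}q-1\Big).
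\]
The history $\mathcal F_t$ of the earlier rounds has finitely many outcomes, each determined by the intervals already used. Conditionally on $\mathcal F_t$, the new variables are therefore independent and centered.

Each variable at $(i,j)$ satisfies $|\xi|\le2|(Z_t)_{ij}|/h$, and their variances add up to $v_{ij}\le2(Z_t)_{ij}^2/h$. Put $v_{ij}=0$ at skipped entries. By Step 1,
\begin{equation}\label{eq:mom}
\Big(1+\frac{\ell_j}{\ell_i}\Big)\xi^2\le\frac{16\alpha_t^2}{D^2},\qquad
\sum_j\Big(1+\frac{\ell_j}{\ell_i}\Big)v_{ij}\le\frac{4\alpha_t^2\,\zeta_{t,i}}D,
\end{equation}
and likewise with rows and columns exchanged.

Apply Lemma~\ref{lem:freeze} with $b=4\alpha_t/D$ and $\nu^2=32L\alpha_t^2/D$, starting each round with no frozen lines. Let $N_{t+1}$ be the resulting sum. Then
\begin{equation}\label{eq:norm}
\|N_{t+1}\|\le3200\,L\alpha_t/\sqrt D\le2^{-t}/4 .
\end{equation}

\emph{Step 3: the total load of a line.}
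Conditionally on $\mathcal F_t$, the quantity $2\zeta_{t+1,i}=4a_i(N_{t+1})/\alpha_t$ is the norm of the final value of a Euclidean martingale, because the indicators $\chi_u$ are predictable. By (\ref{eq:unit}) and (\ref{eq:mom}), its increments have squared norm at most $512/D^2\le1$. Their conditional second moments are bounded by $\mathcal F_t$-measurable numbers with sum at most $(64/D)\sum_{i'}\pi_{ii'}\zeta_{t,i'}$. Lemma~\ref{lem:cosh} gives
\[
\E\big[e^{2\zeta_{t+1,i}}\mid\mathcal F_t\big]\le2\exp\Big(\frac12\sum_{i'}\pi_{ii'}\zeta_{t,i'}\Big).
\]
Let $\lambda$ be a deterministic nonnegative vector indexed by the lines, with $\|\lambda\|_1\le2$. H\"older's inequality with weights $\lambda_i/2$ yields
\[
\E\big[e^{\ip\lambda{\zeta_{t+1}}}\mid\mathcal F_t\big]\le2e^{\ip{\lambda'}{\zeta_t}},\qquad\lambda'=\tfrac14\pi^\top\lambda,\qquad\|\lambda'\|_1\le1 .
\]
Fix a line $i$ and apply this inequality backwards in $t$. Start from $\lambda=\e_i$, and replace $\lambda$ by $\e_i+\lambda'$ at each step, which keeps $\|\lambda\|_1\le2$. Since every $\zeta_{0,i'}\le3L$, we obtain
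\[
\E\exp\Big(\sum_{t<L}\zeta_{t,i}\Big)\le2^Le^{6L}\le e^{7L}.
\]
Thus $\sum_{t<L}\zeta_{t,i}>8L$ with probability at most $e^{-L}$.

\emph{Step 4: conclusion.}
Call a line $i$ bad if it belongs to $J$, if it is frozen in some round, or if $\sum_{t<L}\zeta_{t,i}>8L$. For $i\notin J$ this has probability at most $(L+1)e^{-L}\le2\cdot2^{-L}$, which proves (i).

Put $N=\sum_{t=1}^{L-1}N_t$ and $R=N_L$. Then (ii) follows from (\ref{eq:norm}), and
\[
\sum_{t<L}(Z_t+N_{t+1})=\T(M)+\sum_{t=1}^{L-1}\big(N_t-\T(N_t)\big)+N_L=S .
\]
Suppose that neither row $i$ nor column $j$ is bad. The total time used at $(i,j)$ is at most $16DL(\ell_i+\ell_j)\le\rho_{ij}$. If this entry is unobserved, all its pieces are therefore empty. In every round with $h_{t,ij}>0$ the entry is not skipped and all its variables are kept, so $(N_{t+1})_{ij}=-(Z_t)_{ij}$. In the other rounds both sides are zero. Hence $S_{ij}=0$, which proves (iii).
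\end{proof}

\end{document}
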